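# A short convergence proof for the accelerated sparse projected SOR scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banz, Milicic and Schröder proved that their accelerated sparse projected SOR scheme converges globally if the system matrix is symmetric positive definite, the relaxation parameter lies in $(0,2)$ and each column of the constraint matrix has at most one non-zero entry. This note gives a short, self-contained proof under the same assumptions. A projected sweep is an ordinary SOR sweep for a Lagrangian which lies below the energy on the feasible set and equals it at the end point of the sweep. One chain of inequalities then transfers the convergence of linear SOR, together with its energy contraction factor, to the projected scheme.

*Keywords:* variational inequalities, generalized box constraints, projected SOR, global convergence

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, $L\in\mathbb R^n$, $B\in\mathbb R^{m\times n}$ and $g\in\mathbb R^m$. We consider the problem: Find $x^*\in K:=\{v\in\mathbb R^n\mid Bv\le g\}$ such that

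$$(v-x^*)^\top(Ax^*-L)\ge 0\qquad\text{for all } v\in K. \tag{1}$$

Throughout, the constraints are *generalized box constraints*, which means that no column of $B$ has more than one non-zero entry. Discretized Signorini problems are of this form. We assume $K\neq\emptyset$, so that zero rows of $B$ can be deleted and (1) has exactly one solution. With $E(v):=\frac12v^\top Av-v^\top L$ and $\|v\|_A^2:=v^\top Av$, expanding $E$ at $x^*$ and using (1) gives

$$\tfrac12\|v-x^*\|_A^2\le E(v)-E(x^*)\qquad\text{for all } v\in K. \tag{2}$$

Banz, Milicic and Schröder [1] solve (1) by alternating a sparse projected SOR (PSOR) sweep with a low dimensional minimization of $E$. Their main result [1, Theorem 8] is the global convergence of this scheme. They first identify the sweep with PSOR for a transformed problem [1, Lemmas 1, 2 and 9–14]. They then estimate the energy decrease of each projected step, deduce that the increments tend to zero, and pass to the limit along subsequences [1, Appendix B].

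For ordinary box constraints, convergence of PSOR goes back to Cryer [3], and accelerated variants appear in [4, 7]. Two short arguments are known in that setting.

- The first shows that the nonlinear sweep is continuous, that it strictly lowers the energy away from its fixed points, and that the fixed points are solutions. It then examines the accumulation points of the iterates, see [8, 14].
- The second bounds the energy decrease from below and the remaining energy gap from above, both in terms of the increment, and yields a linear rate, see [9] and, for an accelerated scheme, [13]. Gladin and Ibodova [5] give a concise version for Gauss–Seidel, based on the triangular splitting of the matrix and a completion of squares.

The purpose of this note is to prove [1, Theorem 8] without any of these steps. The amounts cut off by the projections during one sweep form a multiplier $\lambda$, and the sweep coincides with an *unprojected* sweep for the right-hand side $L-B^\top\lambda$. Only a linear iteration has to be estimated, and Pythagoras' theorem suffices for that. No transformed problem or inverse transformation is needed.

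The proof also yields a linear rate, which [1] does not state but which is not claimed as new. That the unconstrained Gauss–Seidel factor of a positive definite matrix remains valid under box constraints is [5, Theorem 2]. Park [11] obtains this comparison for block separable convex terms within a general theory of subspace correction. His work is the closest in method, since the subgradients produced by a sweep and a change of the right-hand side both occur in the proof of [11, Theorem 3.1]. My comparison with [11] covers only its introduction and the general theory in its Sections 2 and 3, so I claim no priority for the shift of the right-hand side as such.

Section 2 introduces the directions along which the scheme moves, Section 3 states the scheme, and Section 4 proves its convergence. Two elementary verifications are carried out in the appendices. No result of [1] is used.

## 2. A Basis Adapted to the Constraints

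For each row $j$ of $B$ fix a *pivot* $\rho(j)$ with $B_{j,\rho(j)}\ne0$. In [1] an entry of largest modulus is taken, but any choice will do. Let $e_i$ be the $i$-th unit vector. If column $i$ of $B$ vanishes, put $d_i:=e_i$. Otherwise, let $j$ be the unique row with $B_{ji}\neq0$, let $p:=\rho(j)$, and put

$$d_i:=e_i+\sigma_ie_p,\qquad \sigma_i:=\frac{\delta_{ip}-B_{ji}}{B_{jp}}, \tag{3}$$

where $\delta_{ip}$ is the Kronecker delta. These vectors are the columns of the transformation matrix in [1], which extends a construction of Hlaváček et al. [6].

**Lemma 1.** *The vectors $d_1,\dots,d_n$ span $\mathbb R^n$. Moreover, $(Bd_i)_k=1$ if $i=\rho(k)$, and $(Bd_i)_k=0$ otherwise.*

**Proof.** For a pivot $p=\rho(j)$ we have $d_p=e_p/B_{jp}$. Thus the span contains these $e_p$ and, by (3), every $e_i$. If column $i$ vanishes, then $Bd_i=0$. Otherwise, columns $i$ and $p$ vanish outside row $j$, and $(Bd_i)_j=B_{ji}+\sigma_iB_{jp}=\delta_{ip}$. ■

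## 3. The Accelerated Sparse PSOR Solver

Fix $\omega\in(0,2)$. In the following algorithm, $j$ and $p$ are associated with $i$ as in (3), assignments are executed in the order written, and $r$ denotes $L-Ax$ for the current $x$.

**Algorithm 1.** One iteration $x^{(l)}\mapsto x^{(l+1)}$.

1. Set $x\leftarrow x^{(l)}$ and $z_k\leftarrow x_{\rho(k)}-(Bx)_k$ for $k=1,\dots,m$.
2. *PSOR sweep.* For $i=1,\dots,n$ perform the applicable step.
   - (a) If column $i$ of $B$ vanishes: $x_i\leftarrow x_i+\omega r_i/A_{ii}$.
   - (b) Otherwise, if $i\ne p$:
   $$a\leftarrow\frac{\omega(r_i+\sigma_ir_p)}{A_{ii}+2\sigma_iA_{pi}+\sigma_i^2A_{pp}},\quad x_i\leftarrow x_i+a,\quad x_p\leftarrow x_p+\sigma_ia,\quad z_j\leftarrow z_j+\sigma_ia.$$
   - (c) Otherwise, $i=p$:
   $$b\leftarrow x_i-z_j,\quad c\leftarrow\min\Big\{g_j,\ b+\frac{\omega r_i}{(1+\sigma_i)A_{ii}}\Big\},\quad z_j\leftarrow z_j+\sigma_i(c-b),\quad x_i\leftarrow c+z_j.$$
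3. In the symmetric variant (PSSOR), add a backward sweep with $i=n,\dots,1$.
4. *Acceleration.* Choose any $x^{(l+1)}\in K$ with $E(x^{(l+1)})\le E(x)$.

This is the sweep analyzed in [1, Appendix A]. As in that analysis, every step uses the current $x$, and the last assignment in (c) uses the updated $z_j$, although the pseudocode in [1] prints the old iteration index in these places. The bound printed there as $g_i$ is that of the associated row, here $g_j$.

Lemma 4 below shows that $x\in K$ after every sweep. Hence step 4 admits the choice $x^{(l+1)}=x$. It also includes the acceleration of [1, Theorem 8], which minimizes $E$ over

$$K\cap\big(x+\operatorname{span}\{s_1^{(l)},\dots,s_M^{(l)}\}\big) \tag{4}$$

for given search directions $s_1^{(l)},\dots,s_M^{(l)}$, because this closed set contains $x$ and $E$ is coercive.

For a right-hand side $f\in\mathbb R^n$, the SOR step length along $d_i$ is

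$$\tau_i(x,f):=\omega\,\frac{d_i^\top(f-Ax)}{\|d_i\|_A^2}.$$

**Lemma 2.** *In either sweep of Algorithm 1, step $i$ replaces $x$ by $x+t_id_i$, where*

$$t_i=\begin{cases}\min\{\tau_i(x,L),\ g_j-(Bx)_j\}, & i=\rho(j),\\ \tau_i(x,L), & i \text{ is not a pivot.}\end{cases} \tag{5}$$

**Proof.** This is a direct substitution, written out in Appendix A. ■

## 4. Reduction to the Unprojected SOR Solver

The *unprojected sweep with right-hand side $f$* consists of the steps $x\leftarrow x+\tau_i(x,f)d_i$, in forward or in backward order. Its convergence is the classical theorem of Ostrowski and Reich [10, 12].

**Lemma 3.** *There is $q\in[0,1)$, depending only on $A$, $\omega$ and $d_1,\dots,d_n$, with the following property. If an unprojected sweep with right-hand side $f$ takes $x$ to $y$, and $u:=A^{-1}f$, then $\|y-u\|_A^2\le q\,\|x-u\|_A^2$.*

**Proof.** The standard argument is included in Appendix B. ■

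The next lemma is the key observation. Its vector $\lambda$ is known, for ordinary box constraints, as the slack in the matrix splitting form of PSOR [2]. Here it is moved into the right-hand side.

**Lemma 4.** *Let a forward or backward PSOR sweep take $x\in\mathbb R^n$ to $y$. Then $y\in K$, and there is $\lambda\in\mathbb R^m$ with $\lambda\ge0$ and $\lambda^\top(By-g)=0$ such that the unprojected sweep in the same order with right-hand side $L-B^\top\lambda$ also takes $x$ to $y$.*

**Proof.** Let $v^i$ be the current vector just before step $i$ of the PSOR sweep. By (5),

$$\lambda_j:=\frac{\|d_i\|_A^2}{\omega}\big(\tau_i(v^i,L)-t_i\big),\qquad i=\rho(j),$$

is non-negative. By Lemma 1, only step $\rho(j)$ changes the $j$-th component of $Bx$. So (5) gives $(By)_j\le g_j$, with equality if $\lambda_j>0$.

Again by Lemma 1, $d_i^\top B^\top\lambda$ equals $\lambda_j$ if $i=\rho(j)$ and vanishes if $i$ is not a pivot. Hence $\tau_i(v^i,L-B^\top\lambda)=t_i$ for every $i$, and the two sweeps agree step by step. ■

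**Theorem 5.** *Let $A$ be symmetric positive definite, let $B$ have no zero row and at most one non-zero entry per column, and let $\omega\in(0,2)$. Then, for every $x^{(0)}\in\mathbb R^n$, the iterates of Algorithm 1 converge to the solution $x^*$ of (1). This holds with or without the backward sweep, and in particular for the acceleration (4) with arbitrary search directions. With $q<1$ from Lemma 3,*

$$\tfrac12\|x^{(l)}-x^*\|_A^2\le E(x^{(l)})-E(x^*)\le q^{\,l-1}\big(E(x^{(1)})-E(x^*)\big),\qquad l\ge1. \tag{6}$$

**Proof.** Let a PSOR sweep take $x\in K$ to $y$. With $\lambda$ from Lemma 4 and $u:=A^{-1}(L-B^\top\lambda)$, consider the Lagrangian

$$F(v):=E(v)+\lambda^\top(Bv-g)=F(u)+\tfrac12\|v-u\|_A^2.$$

Lemma 4 gives $F(y)=E(y)$ and $F\le E$ on $K$. In particular, $F(u)\le F(x^*)\le E(x^*)$. Lemma 3 with $f=L-B^\top\lambda$ reads $F(y)-F(u)\le q\,(F(x)-F(u))$. Therefore

$$E(y)=F(y)\le qF(x)+(1-q)F(u)\le qE(x)+(1-q)E(x^*),$$

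that is, $E(y)-E(x^*)\le q\,(E(x)-E(x^*))$.

Every sweep ends in $K$, whatever its starting point, and the acceleration neither leaves $K$ nor increases $E$. Thus $x^{(l)}\in K$ for $l\ge1$, and the second inequality in (6) follows by induction. The first is (2). ■

## Appendix A. Proof of Lemma 2

We show at the same time that every step preserves the relations

$$x_{\rho(k)}-z_k=(Bx)_k,\qquad k=1,\dots,m, \tag{A.1}$$

which hold after the initialization of $z$.

In cases (a) and (b), inserting $d_i$ into $\tau_i$ shows that the update is $x\leftarrow x+\tau_i(x,L)d_i$. It leaves $Bx$ unchanged by Lemma 1. The left-hand sides of (A.1) are unchanged too, since $i$ is not a pivot and, in (b), $x_p$ and $z_j$ receive the same increment.

In case (c) we have $d_i=(1+\sigma_i)e_i$, so $\tau_i(x,L)=\omega r_i/((1+\sigma_i)A_{ii})$. Since $b=(Bx)_j$ by (A.1), the difference $c-b$ is the number $t_i$ in (5). The component $x_i=b+z_j$ changes by $(c-b)+\sigma_i(c-b)$, so $x$ changes by $t_id_i$. Afterwards $x_i-z_j=c$ by construction, and $(Bx)_j=b+t_i=c$ by Lemma 1. The relations with $k\ne j$ are not affected. ■

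## Appendix B. Proof of Lemma 3

Let $P_i$ be the $A$-orthogonal projection onto the line spanned by $d_i$. Step $i$ replaces the error $w=x-u$ by $(I-\omega P_i)w$, and Pythagoras' theorem gives

$$\|(I-\omega P_i)w\|_A^2=\|w\|_A^2-\omega(2-\omega)\|P_iw\|_A^2 .$$

So each factor of $G:=(I-\omega P_n)\cdots(I-\omega P_1)$ strictly shortens its argument, unless that argument is $A$-orthogonal to $d_i$, in which case it is left unchanged. Consequently $\|Gw\|_A<\|w\|_A$ unless $w$ is $A$-orthogonal to all $d_i$, which by Lemma 1 means $w=0$.

In finite dimensions the operator norm is attained, so $q:=\|G\|_A^2<1$. This number does not depend on $f$. The backward sweep multiplies the error by the $A$-adjoint of $G$, which has the same norm. ■
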